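\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal X}
\newcommand{\gE}{\gamma_{\mathrm{EJR}}}
\newcommand{\gU}{\gamma_{\mathrm{UC}}}

\title{Proportional Clustering beyond PJR:\\ Sharp Thresholds from Sphere Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kellerhals and Peters (NeurIPS'24) lifted proportional justified representation (PJR) to metric spaces and asked whether the same can be done for extended justified representation (EJR). We determine what this step costs. Let distances stretch by a factor $\alpha$, and let a group object only if it is $\gamma$ times larger than usual. With $k$ centers in a general metric, the least feasible $\gamma$ is $(\lfloor\log_\alpha 2\rfloor+o(1))\ln k/\ln\ln k$ for $1<\alpha\le 2$. For $\alpha=2+\varepsilon$ it is bounded in $k$, with supremum $(1+o(1))\log_2(1/\varepsilon)$. In every normed space, the threshold between the two regimes is determined by packings of the unit sphere. In Euclidean space it is $\sqrt2$, and the cost at $\sqrt2+\varepsilon$ is $(1+o(1))/(\sqrt2\,\varepsilon)$. Our lower bounds hold for EJR. The matching upper bounds hold for a much stronger notion: a single clustering, computed in polynomial time from the distances alone, is in the approximate core for all monotone preferences at once.
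\end{abstract}

\section{Representation by many centers}

In proportional clustering, $n$ agents in a metric space share $k$ centers, and any $\frac nk$ of them have a claim to one center \citep{CFLM19}. When the centers form a committee or a citizens' panel, an agent cares about more than the closest one. A group of $\ell\frac nk$ agents that agrees on $\ell$ nearby candidates then has a claim to $\ell$ centers. Multiwinner voting offers two readings of this claim. Under \emph{proportional justified representation} (PJR), the members must have $\ell$ representatives between them. Under \emph{extended justified representation} (EJR), some single member must have $\ell$ representatives \citep{ABC17}. The \emph{core} is stronger still, as it also protects groups that do not agree on their candidates.

\citet{KP24} lifted such axioms to metric spaces by imposing them at every distance threshold. Metric PJR can always be satisfied \citep{ALMV24}, and they showed that it approximates several fairness notions for clustering at once. They asked whether one can move on from PJR to EJR.

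It is easy to see that the exact lift of EJR may fail to exist. The real question is how much has to be given up. There are two standard relaxations: stretching distances by a factor $\alpha$, and requiring groups to be $\gamma$ times larger. We call the least $\gamma$ that is always feasible for a given stretch the \emph{price} of an axiom. We find that the price of EJR is governed by a geometric quantity. In a normed space, this is the number of unit vectors that can be pairwise more than $\alpha$ apart. We also find that, asymptotically, the same price buys core stability for every way in which agents might evaluate their distances to the centers.

\paragraph{Our contributions.}
In Section~\ref{sec:notions} we define the \emph{universal core}. An outcome in the universal core is stable for every profile of monotone cost functions. These functions may differ between agents and need not be known. They include the distance to the $q$-th closest center, the sum of the $q$ smallest distances, and (negated) additive utilities that decrease with distance. Our main results, Theorems~\ref{thm:general} and~\ref{thm:normed}, give matching bounds on the prices of metric EJR and of the universal core. Table~\ref{tab:results} summarizes them.

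Section~\ref{sec:upper} proves the upper bounds. The difficulty is that an agent can take part in objections at arbitrarily many distance scales. We show that, after a greedy first phase, each agent has only a few scales that still need attention. The objections at all other scales are bounded together by a covering argument, and the remaining scales are handled by one approval election.

Section~\ref{sec:lower} proves the lower bounds. In normed spaces they hold even if centers may be placed anywhere.

Section~\ref{sec:noslack} considers $\gamma=1$. Here metric EJR needs stretch at least $\frac{3+\sqrt5}{2}\approx2.618$, and so does the $q$-core of \citet{EM25} when it is required for all $q$. Hence the factor $1+\sqrt2$ known for $q=1$ cannot be extended to all $q$ at once. For $\gamma=1$ our bounds do not match: the optimal stretch lies in $[2.618,3]$ for metric EJR and in $[\frac{10}{3},5]$ for the universal core.

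\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Space & Stretch $\alpha$ & Price $\gamma$\\
\midrule
all metrics & $1<\alpha\le2$ & $(\lfloor\log_\alpha2\rfloor+o(1))\ln k/\ln\ln k$\\
 & $2+\varepsilon$ & $(1+o(1))\log_2(1/\varepsilon)$\\
\addlinespace
Euclidean, unrestricted dimension & $1<\alpha\le\sqrt2$ & $\Theta(\log k/\log\log k)$\\
 & $\sqrt2+\varepsilon$ & $(1+o(1))/(\sqrt2\,\varepsilon)$\\
\addlinespace
normed, packing constant $\kappa$ & $1<\alpha<\kappa$ & $\Theta(\log k/\log\log k)$\\
 & $\alpha>\kappa$ & bounded in $k$\\
\bottomrule
\end{tabular}
\caption{Every entry holds both for metric EJR and for the universal core. Entries involving $k$ are for fixed $\alpha$ and $k\to\infty$. Entries involving $\varepsilon$ give the supremum over $k$ as $\varepsilon\to0$.}
\label{tab:results}
\end{table}

\paragraph{Related work.}
For agents who only care about their \emph{closest center}, the optimal stretch at $\gamma=1$ lies between $2.1508$ \citep{CDO26a} and $1+\sqrt2$ \citep{CFLM19}. It equals $2$ if every agent is a candidate \citep{CDO26b}. We do not narrow the general gap.

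For \emph{several centers}, \citet{EM25} introduced the $q$-core, in which all members of a group measure the distance to their $q$-th closest center. \citet{KP24} proved that metric PJR gives stretch $5$ for every $q$. \citet{HVE26} study verifiable variants of metric PJR. \citet{LLS21} and \citet{KKK24} trade group size against stretch for notions that add up costs over a group. We are not aware of earlier bounds on this trade-off for metric EJR.

In \emph{multiwinner voting}, \citet{BP23} lifted the axioms to rankings and observed that the lift of EJR can be unsatisfiable. \citet{JMW20} showed that every fixed profile of monotone preferences admits a committee that is stable with $\gamma=32$. Their committee depends on the profile, and our lower bounds show that this is unavoidable for constant $\gamma$ and stretch at most $2$. Lotteries that are fair for all utilities consistent with given rankings were studied by \citet{EKPS22}. \citet{BGP26} recently proved that the core of an approval election is never empty; we use their algorithm as a subroutine.

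Our \emph{covering arguments} are of the Vitali and Besicovitch type. They are classical in the study of maximal operators, where the dilation factor $2$ \citep{Saw05} and kissing numbers \citep{Ald18} play roles similar to those they play here.

\paragraph{Model and notation.}
An instance consists of agents $N=[n]$, a finite set $C$ of candidates, and a positive integer $k$. Agents and candidates lie in a metric space $(\X,d)$, and several of them may share a location. An \emph{outcome} is a set $W\subseteq C$ of at most $k$ \emph{centers}. The closed ball of radius $r$ around $i$ is $B(i,r)$. For $Y\subseteq C$, we write $d^q(i,Y)$ for the $q$-th smallest distance from $i$ to a member of $Y$, and set it to $\infty$ if $|Y|<q$. Instances given by a graph use shortest-path distances. In running times, the stretch parameters are fixed and arithmetic on distances has unit cost.

\section{Metric EJR and the universal core}
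\label{sec:notions}

\subsection{The fairness notions}

Call a group $S\subseteq N$ \emph{$(\ell,y)$-cohesive} if at least $\ell$ candidates lie in $\bigcap_{i\in S}B(i,y)$. An outcome $W$ satisfies metric PJR (\emph{mPJR}) if, for every $(\ell,y)$-cohesive group $S$ with $|S|\ge\ell\frac nk$, at least $\ell$ centers lie in $\bigcup_{i\in S}B(i,y)$. Metric EJR asks for these centers to lie in a single ball.

\begin{definition}
For $\gamma,\alpha\ge1$, an outcome $W$ satisfies \emph{$(\gamma,\alpha)$-mEJR} if, for all $\ell\in[k]$ and $y\ge0$, every $(\ell,y)$-cohesive group of at least $\gamma\ell\frac nk$ agents contains an agent $i$ with $|W\cap B(i,\alpha y)|\ge\ell$.
\end{definition}

The case $\gamma=\alpha=1$ is the lift of EJR in the sense of \citet{KP24}.

\begin{example}
\label{ex:basic}
The following is a metric version of the observation of \citet{BP23}. Let $k=2$ and place two agents at $-1$ and $1$ on the line. There is one candidate at each agent, and there are two candidates at $0$. The threshold $y=0$ forces us to select the two outer candidates. The pair of agents is $(2,1)$-cohesive, so $(1,\alpha)$-mEJR fails for all $\alpha<2$.

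For stretch below $3$, mPJR gives almost nothing. Take $n=k\ge2$ agents and $k$ candidates at distance $1$ from all of them. Give each agent a private candidate, at distance $1$ from this agent and $3$ from the others. The set of private candidates satisfies mPJR, but violates $(\frac k2,\alpha)$-mEJR for all $\alpha<3$.
\end{example}

Our upper bounds hold for the following notion. It drops cohesiveness and lets each agent choose their own threshold.

\begin{definition}
Given an outcome $W$, agent $i$ \emph{$\alpha$-gains} from $T\subseteq C$ if there is a radius $r\ge0$, called a \emph{witness}, with
\[
|T\cap B(i,r)|>|W\cap B(i,\alpha r)|.
\]
The outcome is in the \emph{$(\gamma,\alpha)$-universal core} if, for every non-empty $T\subseteq C$, fewer than $\gamma|T|\frac nk$ agents $\alpha$-gain from $T$.
\end{definition}

Only sets with $|T|\le k$ matter here. To explain the name, let $\vec d(i,Y)=(d^1(i,Y),\dots,d^k(i,Y))$. A \emph{monotone cost function} is a function on $[0,\infty]^k$ that is non-decreasing in each coordinate. Recall also that $W$ is in the \emph{$\alpha$-$q$-core} if, for every $T$ with $|T|\ge q$, fewer than $|T|\frac nk$ agents have $\alpha d^q(i,T)<d^q(i,W)$.

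\begin{proposition}
\label{prop:relations}
\begin{enumerate}
\item An outcome $W$ is in the $(\gamma,\alpha)$-universal core if and only if, for all monotone cost functions $f_1,\dots,f_n$ and all non-empty $T\subseteq C$, fewer than $\gamma|T|\frac nk$ agents have $f_i(\alpha\vec d(i,T))<f_i(\vec d(i,W))$.
\item The $(\gamma,\alpha)$-universal core implies $(\gamma,\alpha)$-mEJR.
\item The $(1,\alpha)$-universal core implies the $\alpha$-$q$-core for all $q$, which in turn implies $(1,\alpha)$-mEJR.
\end{enumerate}
\end{proposition}
\begin{proof}
If $f_i(\alpha\vec d(i,T))<f_i(\vec d(i,W))$, then $\alpha d^q(i,T)<d^q(i,W)$ for some $q$, so $d^q(i,T)$ is a witness. Conversely, if $r$ is a witness and $|T|\le k$, let $f_i$ be the projection on coordinate $|T\cap B(i,r)|$. This proves the first claim and the first half of the third.

Suppose that $S$, $\ell$ and $y$ violate $(\gamma,\alpha)$-mEJR, and let $T$ consist of $\ell$ candidates within distance $y$ of all of $S$. Then $\alpha d^\ell(i,T)\le\alpha y<d^\ell(i,W)$ for all $i\in S$. This gives the remaining claims.
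\end{proof}

\subsection{Packing numbers and the price of fairness}

Let $\gE^{\X}(\alpha,k)$ be the infimum of all $\gamma\ge1$ such that every instance in $\X$ with $k$ centers has an outcome satisfying $(\gamma,\alpha)$-mEJR. Define $\gU^{\X}(\alpha,k)$ likewise for the universal core. We omit the superscript when instances range over all metric spaces. By Proposition~\ref{prop:relations}, the first price is at most the second.

\begin{theorem}
\label{thm:general}
Let $\gamma_*$ be either $\gE$ or $\gU$. For every fixed $\alpha\in(1,2]$, as $k\to\infty$,
\[
\gamma_*(\alpha,k)=\big(\lfloor\log_\alpha2\rfloor+o(1)\big)\frac{\ln k}{\ln\ln k}.
\]
For $\alpha>2$ the price is bounded in $k$, and $\sup_k\gamma_*(2+\varepsilon,k)=(1+o(1))\log_2\frac1\varepsilon$ as $\varepsilon\to0$.
\end{theorem}

In a particular space, the threshold $2$ is replaced by the following constant.

\begin{definition}
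For $\beta\ge1$, the \emph{packing number} $P_\beta(\X)$ is the supremum of all $D$ for which there are points $t,x_1,\dots,x_D\in\X$ with
\[
d(x_a,x_b)>\beta\max\{d(x_a,t),d(x_b,t)\}\qquad\text{for all }a\ne b.
\]
The \emph{packing constant} is $\kappa(\X)=\inf\{\beta\ge1\colon P_\beta(\X)<\infty\}$.
\end{definition}

The packing number is non-increasing in $\beta$. The triangle inequality gives $P_2(\X)=1$, so $\kappa(\X)\le2$. In a normed space, $P_\beta$ counts unit vectors with pairwise distances greater than $\beta$ (Lemma~\ref{lem:unit}). In particular, $P_1$ is the strict kissing number.

\begin{theorem}
\label{thm:normed}
Let $\X\ne\{0\}$ be a normed space, and let $\gamma_*$ be either $\gE^{\X}$ or $\gU^{\X}$.
\begin{enumerate}
\item If $\alpha>1$ and $P_\alpha(\X)=\infty$, in particular if $1<\alpha<\kappa(\X)$, then $\gamma_*(\alpha,k)=\Theta(\log k/\log\log k)$.
\item If $\alpha>\kappa(\X)$, then the price is bounded in $k$. More precisely, for $1\le\beta<\alpha\le5$,
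\[
P_\alpha(\X)\le\sup_k\gamma_*(\alpha,k)\le\Big(\sqrt{P_\beta(\X)+2}+\sqrt{L_0}\Big)^2+1,
\quad\text{where } L_0=\Big\lceil\log_\alpha\tfrac{18}{(\alpha-1)(\alpha-\beta)}\Big\rceil.
\]
\item We have $\kappa(\ell_p)=\max\{2^{1/p},2^{1-1/p}\}$ for $1\le p\le\infty$, and $\kappa(\X)=1$ if $\X$ has finite dimension. For $\X=\ell_2$, we have $\sup_k\gamma_*(\sqrt2+\varepsilon,k)=(1+o(1))/(\sqrt2\,\varepsilon)$ as $\varepsilon\to0$.
\end{enumerate}
\end{theorem}

The instances in $\ell_2$ are exactly the Euclidean instances of arbitrary dimension. Both theorems are proved in Section~\ref{ssec:together}, and all their upper bounds are attained in polynomial time.

\section{Fairness bounds from packing numbers}
\label{sec:upper}

This section proves the following result, which holds in every metric space.

\begin{theorem}
\label{thm:upper}
Let $1<\alpha\le5$ and $\beta\ge1$, and suppose that $P=P_\beta(\X)$ is finite. For every instance in $\X$, an outcome in the $(\gamma,\alpha)$-universal core can be computed in polynomial time, where
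\begin{enumerate}
\item $\gamma=(\sqrt{P+2}+\sqrt{L_0})^2+1$ with $L_0=\lceil\log_\alpha\frac{18}{(\alpha-1)(\alpha-\beta)}\rceil$, if $\beta<\alpha$;
\item $\gamma=(\lfloor\log_\alpha\beta\rfloor+o(1))\ln k/\ln\ln k$, if $\alpha\le\beta\le2$. The $o(1)$ term depends only on $k$, $\alpha$, $\beta$ and $P$.
\end{enumerate}
\end{theorem}

We use one external result.

\begin{theorem}[\citealp{BGP26}]
\label{thm:bgp}
Given $n'$ voters with approval sets in $C$ and an integer $1\le k'<|C|$, one can compute in polynomial time a set $W'$ of at most $k'$ candidates such that, for every non-empty $T\subseteq C$, fewer than $|T|\frac{n'}{k'}$ voters approve more members of $T$ than of $W'$.
\end{theorem}

We need it only for the constants and the running time. The thresholds and orders of growth already follow if it is replaced by the approximate version of \citet{JMW20}.

\subsection{The algorithm}

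We treat both cases of Theorem~\ref{thm:upper} together. Put
\[
m=\lfloor\log_\alpha\beta\rfloor,\qquad \eta=\alpha^{m+1}-\beta,\qquad \Lambda=\frac{18}{\alpha-1},\qquad L_0=\Big\lceil\log_\alpha\frac\Lambda\eta\Big\rceil.
\]
In both cases $0<\eta\le4<\Lambda$, so $L_0\ge1$. In the first case $m=0$, and we set $G=1$ and $L=L_0$. In the second case $m\ge1$; we take a parameter $G>1$, to be chosen later, and set $L=L_0+m\lfloor\log_G(k+1)\rfloor$. Finally, let
\[
M=PG+2,\qquad \gamma=(\sqrt M+\sqrt L)^2+1.
\]

If $|C|\le k$, we select all candidates and nobody gains. If $k<\gamma$, no group is large enough to object. Otherwise we split the seats into
\[
k_0=\Big\lceil\frac{(k-1)\sqrt M}{\sqrt M+\sqrt L}\Big\rceil
\qquad\text{and}\qquad
k_1=k-k_0\ge\frac{(k-1)\sqrt L}{\sqrt M+\sqrt L}.
\]
Both numbers are positive, and as $k\ge\gamma$,
\begin{equation}
\label{eq:split}
\frac M{k_0}+\frac L{k_1}\le\frac{\gamma-1}{k-1}\le\frac\gamma k.
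\end{equation}
Replacing each agent by $k_0$ copies does not change the universal core. We may thus assume that $g=n/k_0$ is an integer. The algorithm has three steps.

\paragraph{Capturing.}
This step is \textsc{expanding approvals} \citep{ALMV24} with $k_0$ seats. Start with $W_0=\emptyset$ and increase a radius $\delta$ from $0$. As long as some $c\notin W_0$ has at least $g$ uncaptured agents within distance $\delta$, add $c$ to $W_0$ and let it capture exactly $g$ of them. For each such agent $i$, record the center $w(i)=c$ and the capture radius $\tau_i=\delta$. Since $|C|>k_0$, all agents are eventually captured and $|W_0|=k_0$. We use two properties.
\begin{itemize}
\item[(E1)] Each center captures exactly $g$ agents, and $d(i,w(i))\le\tau_i$ for all $i$.
\item[(E2)] For every $c\in C\setminus W_0$ and $s\ge0$, fewer than $g$ agents satisfy $d(i,c)\le s<\tau_i$.
\end{itemize}

\paragraph{Listing scales.}
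Each agent $i$ receives a list $R_i$ of radii. It contains the $L_0$ radii $\alpha^s\tau_i/\Lambda$ for $s\in[L_0]$. Further radii are added where the number of centers around $i$ grows quickly. Let $u_i(r)=1+|W_0\cap B(i,r)|$, and call $r$ \emph{steep} for $i$ if
\[
u_i(\alpha^{m+1}r)>G\cdot u_i(\alpha r).
\]
If $m=0$, no radius is steep. Otherwise, as $u_i$ is a right-continuous step function, the steep radii form a finite union of intervals $[a,b)$ with $a>0$. Let $s_1$ be the smallest steep radius, and let $s_{t+1}$ be the smallest steep radius that is at least $\alpha^m s_t$, for as long as these exist. For each $s_t$, add $\alpha s_t,\alpha^2s_t,\dots,\alpha^m s_t$ to $R_i$.

We have $u_i(\alpha^{m+1}s_t)>G\,u_i(\alpha s_t)$ and $u_i(\alpha s_{t+1})\ge u_i(\alpha^{m+1}s_t)$. By induction, $k+1\ge u_i(\alpha^{m+1}s_t)>G^t$. Hence $R_i$ has at most $L$ entries, and we repeat entries so that it has exactly $L$.

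\paragraph{Voting.}
For each agent $i$ and each entry $\rho$ of $R_i$, create a voter who approves $C\cap B(i,\rho)$. Apply Theorem~\ref{thm:bgp} to these $nL$ voters with $k_1$ seats, and call the result $W_1$. Return $W=W_0\cup W_1$.

\subsection{Counting the agents who gain}

Fix a non-empty set $T\subseteq C$. For each agent $i$ who $\alpha$-gains from $T$, fix a witness $r_i$ and write $T_i=T\cap B(i,r_i)$. Then
\begin{equation}
\label{eq:witness}
|T_i|\ge u_i(\alpha r_i),\qquad\text{and in particular}\qquad T_i\setminus W_0\ne\emptyset.
\end{equation}
We call such an agent
\begin{itemize}
\item \emph{listed} if $R_i$ has an entry in $[r_i,\alpha r_i]$,
\item \emph{early} if $\Lambda r_i<\tau_i$, and
\item \emph{late} if $\tau_i\le\eta r_i$ and $r_i$ is not steep for $i$.
\end{itemize}

\begin{lemma}
\label{lem:listed}
Every agent who $\alpha$-gains from $T$ is listed, early or late. Fewer than $|T|\frac{nL}{k_1}$ agents are listed.
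\end{lemma}
\begin{proof}
Let $i$ be neither early nor late. If $r_i$ is steep, then $s_t\le r_i<\alpha^m s_t$ for some $t$, so one of $\alpha s_t,\dots,\alpha^m s_t$ lies in $[r_i,\alpha r_i]$. Otherwise, $\tau_i/\Lambda\le r_i<\tau_i/\eta\le\alpha^{L_0}\tau_i/\Lambda$, so one of the first $L_0$ entries of $R_i$ lies in $[r_i,\alpha r_i]$.

If $i$ is listed through the entry $\rho$, then
\[
|T\cap B(i,\rho)|\ge|T_i|>|W\cap B(i,\alpha r_i)|\ge|W_1\cap B(i,\rho)|.
\]
Thus one of the voters created for $i$ approves more members of $T$ than of $W_1$. The bound follows from Theorem~\ref{thm:bgp}.
\end{proof}

The witnesses of early and late agents can be spread over arbitrarily many scales. We count these agents by grouping them around leaders. The first part of the next lemma is the partition of \citet[Lemma~1]{EM25}, except that the sets $T_i$ may have different sizes. The second part is the usual Besicovitch selection.

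\begin{lemma}
\label{lem:cover}
Let $S$ be a set of agents with radii $r_i\ge0$ such that all sets $T_i=T\cap B(i,r_i)$ are non-empty. For each of the following two conditions, there are leaders $J\subseteq S$ and a partition $(S_j)_{j\in J}$ of $S$ that satisfy it and have $r_i\le r_j$ for all $i\in S_j$.
\begin{enumerate}
\item[(a)] $\sum_{j\in J}|T_j|\le|T|$, and $T_i\cap T_j\ne\emptyset$ for all $i\in S_j$.
\item[(b)] $\sum_{j\in J}|T_j|\le P_\beta(\X)\,|T|$, and $d(i,j)\le\beta r_j$ for all $i\in S_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Repeatedly make an unassigned agent $j$ of largest radius a leader. Assign to $S_j$ all unassigned agents $i$ with $T_i\cap T_j\ne\emptyset$ in case (a), and with $d(i,j)\le\beta r_j$ in case (b). This includes $j$ itself.

In case (a), the sets $T_j$ of the leaders are pairwise disjoint. In case (b), distinct leaders $j,j'$ satisfy $d(j,j')>\beta\max\{r_j,r_{j'}\}$. If $t\in T_j\cap T_{j'}$, the right-hand side is at least $\beta\max\{d(j,t),d(j',t)\}$. So each $t\in T$ lies in $T_j$ for at most $P_\beta(\X)$ leaders $j$.
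\end{proof}

A late agent is close to their center, compared with their witness. A leader therefore sees the centers of all late agents assigned to them.

\begin{lemma}
\label{lem:late}
At most $PGg|T|$ agents are late.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cover}(b) to the late agents. For $i\in S_j$,
\[
d(j,w(i))\le\beta r_j+\tau_i\le(\beta+\eta)r_j=\alpha^{m+1}r_j.
\]
Using (E1), the fact that $r_j$ is not steep, and \eqref{eq:witness}, we get
\[
|S_j|\le g\,u_j(\alpha^{m+1}r_j)\le gG\,u_j(\alpha r_j)\le gG|T_j|.
\]
Summing over the leaders proves the claim.
\end{proof}

An early agent was close to an unselected candidate long before being captured. By (E2), such agents cannot be concentrated in one place.

\begin{lemma}
\label{lem:early}
At most $2g|T|$ agents are early.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cover}(a) to the early agents. Fix a leader $j$, and let $r=r_j$, $q=|T_j|$ and $\sigma=(\alpha-1)r/2$. It suffices to show that $|S_j|\le2gq$. We split $S_j$ by capture radius.

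First, consider the agents with $\tau_i\le\sigma$. As they are early, $r_i\le\tau_i\le\sigma$. Since $T_i$ meets $T_j$, we have $d(j,w(i))\le r+r_i+\tau_i\le\alpha r$. By (E1) and \eqref{eq:witness}, there are at most $g(q-1)$ such agents.

Second, consider the agents with $\tau_i>3r$. Pick $c\in T_j\setminus W_0$. Each of these agents has $d(i,c)\le r_i+2r\le3r<\tau_i$. By (E2), there are fewer than $g$ of them.

The remaining agents have $\sigma<\tau_i\le3r$, and hence $r_i<3r/\Lambda=\sigma/3$. Fix $t\in T_j$ and consider the remaining agents with $t\in T_i$. If there are any, let $i'$ be one of them and pick $c\in T_{i'}\setminus W_0$. Each of them has
\[
d(i,c)\le d(i,t)+d(t,i')+d(i',c)\le\sigma<\tau_i.
\]
By (E2), there are fewer than $g$ of them. Every remaining agent is counted for some $t\in T_j$, so at most $gq$ agents remain.

In total, $|S_j|\le g(q-1)+g+gq=2gq$.
\end{proof}

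\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:listed}, \ref{lem:late} and~\ref{lem:early} and by \eqref{eq:split}, the number of agents who $\alpha$-gain from $T$ is less than
\[
(PG+2)g|T|+\frac{nL}{k_1}|T|=\Big(\frac M{k_0}+\frac L{k_1}\Big)n|T|\le\gamma|T|\frac nk.
\]
For $\beta<\alpha$, this is the stated bound. For $\beta\ge\alpha$, choose $G=\ln k/(\ln\ln k)^2$ if $k\ge3$, and $G=2$ otherwise. Then $G>1$ and $\ln G=(1-o(1))\ln\ln k$. Hence $L=(m+o(1))\ln k/\ln\ln k$ and $M=o(L)$, which gives $\gamma=(1+o(1))L$. All three steps run in polynomial time.
\end{proof}

\section{Matching lower bounds}
\label{sec:lower}

\subsection{Tree instances}

Our lower bounds use nested groups. Every level of nesting claims a $\frac1\gamma$ fraction of the centers, and the geometry ensures that most of these claims need different centers.

Let $D\ge2$ and $H\ge1$. In a \emph{$(D,H)$-tree instance}, the agents are the $n=D^H$ leaves of a complete $D$-ary tree of height $H$. There are radii $y_1,\dots,y_H$ such that the leaves below any node of height $j\ge1$ form a $(k,y_j)$-cohesive group.

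Fix $\alpha$ and an integer $h\ge1$. For a node $v$ of height $j\ge1$ and a leaf $a$ below it, let $V(v,a)=C\cap B(a,\alpha y_j)$. Let $Z(v,a)$ consist of the nodes on the path from $v$ to $a$ and, if $j\ge h$, of all descendants of the node of height $j-h$ on this path. The instance is \emph{$h$-separated} if
\[
V(v,a)\cap V(v',a')=\emptyset\qquad\text{whenever } v\notin Z(v',a')\text{ and }v'\notin Z(v,a).
\]

\begin{lemma}
\label{lem:tree}
If an $h$-separated $(D,H)$-tree instance has an outcome satisfying $(\gamma,\alpha)$-mEJR, then
\begin{equation}
\label{eq:wide}
\Big(1+\frac nk\Big)\gamma\ge H\Big(1-\frac1{D-1}-\frac H{D^h}\Big).
\end{equation}
If $h=1$, then also
\begin{equation}
\label{eq:deep}
\Big(1+\frac nk\Big)\gamma\ge D\Big(1-\Big(1-\frac1D\Big)^H\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $W$ be such an outcome and let $\ell_j=\lfloor D^jk/(\gamma n)\rfloor\le k$. Below every node $v$ of height $j\ge1$ there is a leaf $a(v)$ with $|W\cap V(v,a(v))|\ge\ell_j$. Call $v$ \emph{free} if $v\notin Z(v',a(v'))$ for every proper ancestor $v'$. By separation, the sets $V(v,a(v))$ of the free nodes are pairwise disjoint. If $f_j$ is the fraction of free nodes among the $D^{H-j}$ nodes of height $j$, then
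\[
k\ge\sum_{j=1}^H f_jD^{H-j}\ell_j\ge\frac k\gamma\sum_{j=1}^H f_j-\sum_{j=1}^HD^{H-j}\ge\frac k\gamma\sum_{j=1}^H f_j-n.
\]
That is, $(1+\frac nk)\gamma\ge\sum_jf_j$.

To bound $f_j$, walk from the root to a node $v$ of height $j$, choosing each child uniformly at random. Let $v'$ be the ancestor $t$ steps above $v$. Then $v\in Z(v',a(v'))$ exactly if the $\min\{t,h\}$ steps after $v'$ lead towards $a(v')$. This has probability $D^{-\min\{t,h\}}$. A union bound over $t$ gives $f_j\ge1-\frac1{D-1}-\frac H{D^h}$, and \eqref{eq:wide} follows.

If $h=1$, then $v$ is free exactly if every step avoids one prescribed child. Hence $f_j=(1-\frac1D)^{H-j}$, which sums to the right-hand side of \eqref{eq:deep}.
\end{proof}

We now construct separated instances, first in a graph metric.

\begin{lemma}
\label{lem:graph}
Let $\alpha>1$ and $\alpha^h<2+\alpha^{h-H}$. Then for all $D$ and $k$ there is an $h$-separated $(D,H)$-tree instance.
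\end{lemma}
\begin{proof}
By assumption, the inequalities
\begin{equation}
\label{eq:lambda}
2\lambda^{j-h+1}+\lambda>\alpha\lambda^j\qquad(j\in[H])
\end{equation}
hold for $\lambda=\alpha$. By continuity they hold for some $\lambda>\alpha$, which we fix. Let $y_j=\lambda^j$. Place $k$ candidates at each inner node, and join each node of height $j\ge1$ to every leaf below it by an edge of length $y_j$. The graph has no other edges.

Two leaves whose lowest common ancestor has height $b$ are at distance $2y_b$, because every path between them visits a node of height at least $b$. Consequently, a leaf $a$ is at distance $y_t$ from its ancestor of height $t$. Its distance to any other inner node $u$ of height $t$ is $2y_b+y_t$, where $b$ is the height of the lowest common ancestor of $a$ and $u$.

Let $v$ have height $j$. As $\lambda>\alpha$, the ball $B(a,\alpha y_j)$ contains no ancestor of $a$ above $v$. By \eqref{eq:lambda}, it contains an inner node that is not an ancestor of $a$ only if $b\le j-h$. So all candidates in $V(v,a)$ lie at nodes of $Z(v,a)$. The set $Z(v,a)$ is a connected part of the tree with top node $v$. If two such parts meet, then one contains the top node of the other. This proves separation.
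\end{proof}

For normed spaces we first move a packing to the unit sphere. This radial projection is standard \citep[see][]{FL94}.

\begin{lemma}
\label{lem:unit}
In a normed space $\X\ne\{0\}$, the number $P_\beta(\X)$ is the supremum of the sizes of sets of unit vectors with pairwise distances greater than $\beta$.
\end{lemma}
\begin{proof}
Such unit vectors satisfy the definition with $t=0$. Conversely, take at least two points as in the definition and translate $t$ to $0$. As $\beta\ge1$, none of them is $0$. For two of them, $x$ and $y$, with $\|x\|=R\ge r=\|y\|$,
\[
\beta R<\|x-y\|\le(R-r)+r\Big\|\frac xR-\frac yr\Big\|.
\]
Hence $\|\frac xR-\frac yr\|>1+(\beta-1)\frac Rr\ge\beta$.
\end{proof}

\begin{lemma}
\label{lem:embed}
Let $\X$ be a normed space and let $D$ be an integer with $2\le D\le P_\alpha(\X)$. Then for all $H$ and $k$ there is a $1$-separated $(D,H)$-tree instance in $\X$. It remains $1$-separated when arbitrary candidates are added.
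\end{lemma}
\begin{proof}
Take unit vectors $e_1,\dots,e_D$ with pairwise distances at least $\delta>\alpha$. Choose $\lambda>1$ with $2(\alpha+1)/(\lambda-1)<\delta-\alpha$. Place the root at $0$, and place the children of a node $v$ of height $j$ at $v+\lambda^je_1,\dots,v+\lambda^je_D$. Put $k$ candidates at every inner node. With $y_j=\lambda+\dots+\lambda^j$ and $y_0=0$, this is a tree instance.

Let $v$ have height $j$ and write $\xi=(\alpha+1)y_{j-1}$. If $a$ lies below the child $u$ of $v$, then $\|a-u\|\le y_{j-1}$, so $V(v,a)\subseteq B(u,\alpha\lambda^j+\xi)$. If $v'$ is an inner node in the subtree rooted at a child $u'$ of $v$, then $V(v',a')\subseteq B(u',\xi)$ for every leaf $a'$ below $v'$. Since $y_{j-1}\le\lambda^j/(\lambda-1)$, distinct children satisfy
\[
\|u-u'\|\ge\delta\lambda^j>\alpha\lambda^j+2\xi.
\]
Therefore $V(v,a)$ is disjoint from $V(v',a')$ if $u'\ne u$. Likewise, the sets of two nodes in the subtrees of different children of $v$ are disjoint. Taken over all $v$, these are all the cases required for $1$-separation. We have shown that the balls themselves are disjoint, so further candidates do not matter.
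\end{proof}

\subsection{Proofs of the main theorems}
\label{ssec:together}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For the upper bounds, apply Theorem~\ref{thm:upper} with $\beta=2$ and $P=1$. Its second part covers $\alpha\le2$. Its first part covers $2<\alpha\le5$, and larger $\alpha$ follow by monotonicity. For $\alpha=2+\varepsilon$ we get $\gamma=(\sqrt3+\sqrt{L_0})^2+1$ with $L_0=(1+o(1))\log_2\frac1\varepsilon$.

For the lower bound with $\alpha\le2$, let
\[
h=\lfloor\log_\alpha2\rfloor,\qquad D=\lceil(\ln k)^{1/h}\rceil,\qquad H=\lfloor\log_Dk\rfloor-1.
\]
As $\alpha^h\le2$, Lemma~\ref{lem:graph} applies for large $k$. We have $H=(h+o(1))\ln k/\ln\ln k$, as well as $n/k\le1/D\to0$ and $H/D^h\le H/\ln k\to0$. So \eqref{eq:wide} gives $\gamma\ge(1-o(1))H$.

For $\alpha=2+\varepsilon$ with $\varepsilon<1$, let $h=1$ and $H=\lceil\log_\alpha\frac1\varepsilon\rceil$. Then $\varepsilon<\alpha^{1-H}$, so Lemma~\ref{lem:graph} applies. Letting first $k$ and then $D$ tend to infinity in \eqref{eq:wide} gives $\sup_k\gE(\alpha,k)\ge H=(1+o(1))\log_2\frac1\varepsilon$.
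\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normed}]
In the first part, the upper bound follows from Theorem~\ref{thm:general}. For the lower bound, use Lemma~\ref{lem:embed} and \eqref{eq:wide} with $h=1$, $D=\lceil\ln k\rceil$ and $H=\lfloor\log_Dk\rfloor-1$. This gives $\gamma\ge(1-o(1))\ln k/\ln\ln k$.

In the second part, the upper bound is Theorem~\ref{thm:upper}, and it is finite for $\kappa(\X)<\beta<\alpha$. The lower bound is trivial if $P_\alpha(\X)=1$. Otherwise, use Lemma~\ref{lem:embed} with any integer $2\le D\le P_\alpha(\X)$. Letting first $k$ and then $H$ tend to infinity in \eqref{eq:deep} shows that the supremum is at least $D$.

The third part uses known packing facts, whose short proofs we recall. Unit vectors $e_1,\dots,e_D$ in $\ell_2$ satisfy
\[
\sum_{a,b}\|e_a-e_b\|^2=2D^2-2\Big\|\sum_ae_a\Big\|^2\le2D^2,
\]
with equality for the regular simplex. So $D\ge2$ unit vectors can have pairwise distances greater than $\beta$ exactly if $\beta^2<2D/(D-1)$. Thus $P_\beta(\ell_2)=\infty$ for $\beta\le\sqrt2$, and $P_\beta(\ell_2)=\lceil\beta^2/(\beta^2-2)\rceil-1$ for $\beta>\sqrt2$. Take $\alpha=\sqrt2+\varepsilon$ and $\beta=\alpha-\varepsilon^2$. Then $P_\alpha$ and $P_\beta$ are both $(1+o(1))/(\sqrt2\,\varepsilon)$, while $L_0=O(\log\frac1\varepsilon)$. The Euclidean price now follows from the second part.

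In $\ell_p$, there are arbitrarily many unit vectors at pairwise distance $2^{1/p}$ (basis vectors) and at pairwise distance $2^{1-1/p}$ (normalized rows of Hadamard matrices). This settles $p\in\{1,\infty\}$. For $1<p<\infty$, let $s=\max\{p,\frac p{p-1}\}$. Unit vectors satisfy $D^{-2}\sum_{a,b}\|e_a-e_b\|^s\le2^{s-1}$ \citep{WW75}. Indeed, with uniform probability measures on the indices, the map $(x_a)_a\mapsto(x_a-x_b)_{a,b}$ has norm at most $\sqrt2$ on $L_2(\ell_2)$ and at most $2$ on $L_\infty(\ell_1)$ and $L_\infty(\ell_\infty)$, and the inequality follows by Riesz--Thorin interpolation. Pairwise distances greater than $\beta$ thus force $(1-\frac1D)\beta^s<2^{s-1}$. This bounds $D$ whenever $\beta>2^{1-1/s}=\max\{2^{1/p},2^{1-1/p}\}$.

Finally, if unit vectors have pairwise distances greater than $1$, the balls of radius $\frac12$ around them are disjoint and lie in $B(0,\frac32)$. In dimension $t$, comparing volumes gives $P_1\le3^t$.
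\end{proof}

\section{Fairness bounds without larger groups}
\label{sec:noslack}

We now ask for which stretch we can take $\gamma=1$. For large stretch, mPJR suffices. The first claim below extends the bound of \citet{KP24} for the $q$-core to all monotone preferences, with the same constant.

\begin{proposition}
\label{prop:pjr}
Every outcome satisfying mPJR is in the $(1,5)$-universal core and satisfies $(1,3)$-mEJR.
\end{proposition}
\begin{proof}
Suppose that at least $|T|\frac nk$ agents $5$-gain from a non-empty set $T$, with witnesses $r_i$. By Lemma~\ref{lem:cover}(a), some leader $j$ has $|S_j|\ge|T_j|\frac nk$. All members of $S_j$ are within $2r_j$ of $j$, so $S_j$ is $(|T_j|,3r_j)$-cohesive. By mPJR, there are $|T_j|$ centers, each within $3r_j$ of some member of $S_j$. They all lie in $B(j,5r_j)$, so $r_j$ is not a witness, a contradiction.

An $(\ell,y)$-cohesive group has diameter at most $2y$. The $\ell$ centers that mPJR provides are therefore within $3y$ of every member.
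\end{proof}

An instance with eight agents shows that the factor $3$ cannot be lowered by much. Let $\varphi=\frac{1+\sqrt5}2$, so that $\varphi^2=2+\frac1\varphi=\frac{3+\sqrt5}{2}$.

\begin{theorem}
\label{thm:golden}
There is an instance in which, for every $\alpha<\varphi^2$, no outcome satisfies $(1,\alpha)$-mEJR. In particular, no outcome is in the $\alpha$-$q$-core for all $q$.
\end{theorem}
\begin{proof}
Take a complete binary tree of height $3$ and let $n=k=8$. Place eight candidates at every node, including the leaves. For each leaf, create an agent at a new vertex. For $j=0,\dots,3$, join this agent to the node of height $j$ on the path from the leaf to the root by an edge of length $\varphi^j$. As in Lemma~\ref{lem:graph}, the agent is at distance $2\varphi^b+\varphi^t$ from a node of height $t$ off this path, where $b$ is the height of the lowest common ancestor.

Suppose that $W$ satisfies $(1,\alpha)$-mEJR. Let $x(v)$ be the number of centers at node $v$, and let $X(v)$ be the number of centers in the subtree rooted at $v$. Write $v^+$ for the parent of $v$, with $x(v^+)=0$ if $v$ is the root.

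The agents below a node $v$ of height $j$ are $(2^j,\varphi^j)$-cohesive. So one of them has $2^j$ centers at distance less than $\varphi^{j+2}$. As $2\varphi^{j+1}>\varphi^{j+2}$, these centers lie at $v^+$ or in the subtree of $v$. If $j\ge1$, none of them lies at the child of $v$ off the agent's path, because $2\varphi^j+\varphi^{j-1}=\varphi^{j+2}$. Hence
\begin{align}
x(v)+x(v^+)&\ge1&&\text{if $v$ is a leaf,}\label{eq:leaf}\\
X(v)+x(v^+)&\ge2^j+\min\{x(u),x(u')\}&&\text{if $v$ has height $j$ and children $u,u'$.}\label{eq:inner}
\end{align}

Let $v$ have height $2$ and children $u,u'$, and let $p$ be the number of centers at the root. If $x(u)$ and $x(u')$ are both positive, then $X(v)+p\ge5$ by \eqref{eq:inner}. Otherwise, say $x(u)=0$. By \eqref{eq:leaf}, both leaves below $u$ carry a center. So $X(u)\ge2$, and \eqref{eq:inner} gives $X(u)+x(v)\ge3$ and $X(u')+x(v)\ge2$. It follows that $X(v)\ge4$, and that $X(v)\ge5$ if $x(v)=0$. Moreover, $x(v)=0$ always implies $X(u),X(u')\ge2$ by \eqref{eq:inner}. In summary:
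\begin{itemize}
\item[(i)] $X(v)\ge4$ or $X(v)+p\ge5$;
\item[(ii)] if $x(v)=0$, then both of these inequalities hold.
\end{itemize}
Since $|W|\le8$, inequality \eqref{eq:inner} at the root shows that one of its children $v$ has $x(v)=0$. Combining (ii) for $v$ with (i) for the other child $v'$ gives $|W|=X(v)+X(v')+p\ge9$, a contradiction. The claim on the $q$-core follows from Proposition~\ref{prop:relations}.
\end{proof}

The two notions have the same asymptotic prices, but at $\gamma=1$ they differ: the universal core needs stretch greater than $3$.

\begin{proposition}
There is an instance whose $(1,\alpha)$-universal core is empty for all $\alpha<\frac{10}3$.
\end{proposition}
\begin{proof}
Take a triangle, and subdivide each side into four edges of lengths $11,20,20,11$. Place one agent at each corner, two agents at each midpoint, and one candidate at each of the six other subdivision points. Attach a further candidate to each midpoint by an edge of length $6$. The instance consists of two copies of this graph, very far apart, and $k=9$. Thus $\frac nk=2$.

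Suppose that $W$ is in the $(1,\alpha)$-universal core, and consider a copy with at most four centers. As $6\alpha<20$, the two agents at a midpoint $\alpha$-gain from their attached candidate unless it is selected. So all three attached candidates are selected. The fourth center, if there is one, is adjacent to some corner; otherwise, pick any corner. Let $T$ consist of the two subdivision candidates on the side opposite this corner.

Each of the two corner agents of this side is at distance $11$ from $T$, and at distance $37>11\alpha$ from $W$. The two agents at its midpoint have both members of $T$ within distance $20$, while their second closest center is at distance $68>20\alpha$. So four agents $\alpha$-gain from $T$, a contradiction.
\end{proof}

\section{Conclusion and future work}

Moving from PJR to EJR in a metric space has a price. We determined its leading term in general metrics, both for every stretch in $(1,2]$ and just above $2$, and we located the threshold at which it becomes bounded in every normed space. Asymptotically, the same price buys core stability for all monotone preferences, without eliciting them.

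The main question we leave open is the optimal stretch for $\gamma=1$. For metric EJR it lies between $\frac{3+\sqrt5}2$ and $3$, and Example~\ref{ex:basic} shows that going below $3$ requires more than mPJR. For the universal core it lies between $\frac{10}3$ and $5$. It would also be interesting to know whether the price in a normed space equals the packing number exactly once that number is large. Finally, our algorithm needs an explicit candidate set. Can stretch $\sqrt2+\varepsilon$ with constant $\gamma$ be achieved in polynomial time when every point of a high-dimensional Euclidean space is a candidate?

\end{document}
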